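# How Much Regularization Do Concave Heterogeneous Agent Models Need? Sharp Bounds for the Income Channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the entropy-regularized competitive equilibrium of the concave heterogeneous agent model of Xu et al. (2023). Their uniqueness condition and their error bounds both pay a factor $1/\zeta$, where $\zeta$ is the temperature. We determine how far this factor can be reduced for changes and errors in the income process. Suppose that income lies in $[0,1]^k$, its transition density is bounded away from zero, the value function is Lipschitz in income, and the aggregator is Lipschitz in total variation. For total variation changes of the income kernel, the worst-case factor is of order $\zeta^{-k/(k+1)}$, whatever the number of assets. For $L^p$ changes the exponent is $\max\{1/2,\,k/(p(k+1))\}$. This yields a new uniqueness condition, and economies with three equilibria show that its income term is optimal up to a constant. For scalar Markov income with a bounded Lipschitz kernel, known utility, well-spread data and a contractive equilibrium map, the minimax error from $n$ transitions is $\min\{1,n^{-2/5}\zeta^{-1/2}\}$ up to logarithms. Without a lower bound on the density, the factor $1/\zeta$ is optimal in both problems.

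## 1 Introduction

In the Aiyagari (1994) model, households save against income risk and firms turn their aggregate behavior into market conditions. Xu et al. (2023) formulate a multidimensional version as a mean-field game with concave value functions. Because exact best responses can be unstable, they regularize the household's choice. With entropy regularization, savings follow a logit distribution at temperature $\zeta$.

A low temperature is desirable, since households are then nearly rational. However, the contraction constant in their Theorem 4.6 and the error bounds in their Theorems 4.7 and 4.8 grow like $1/\zeta$. This factor is the Lipschitz constant of the logit map on arbitrary Q-functions. Concavity plays no part in it.

Their model assumes more than concavity in savings: the value function is *jointly* concave in savings and income. We show that this changes the power of $\zeta$. If the payoff difference between two saving levels varies strongly with next period's income, joint concavity forces their midpoint to be much better than their average. The Q-function is therefore curved in every direction in which a change of the income law can tilt it. No strong concavity is assumed.

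**Our contributions.** All upper bounds assume a value function that is Lipschitz in income. Those on equilibria also assume an aggregator that is Lipschitz in total variation.

- If income in $[0,1]^k$ has transition density at least $\lambda$, an $L^p$ change of its kernel moves the logit policy by at most a constant times
$$S:=\frac1\zeta\min\Big\{1,\Big(\frac\zeta\lambda\Big)^{\alpha}\Big\},\qquad \alpha:=\min\Big\{\frac12,\ 1-\frac{k}{p(k+1)}\Big\},\tag{1.1}$$
times the size of the change. The constant does not depend on the number of assets. Hence $S$ replaces $1/\zeta$ in the income term of the uniqueness condition.
- For all $k$, $p$, $\lambda\le1/2$ and $\zeta\le1$, we construct a one-asset economy that has three equilibria once this term exceeds a constant.
- For $k=1$, a bounded Lipschitz kernel, known utility, well-spread data and a contractive equilibrium map, the minimax error of learning the equilibrium from $n$ transitions is $\min\{1,Sn^{-2/5}\}$ up to logarithms, in the same range of $\lambda$ and $\zeta$.

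**Notation.** We read $\zeta/0$ as $\infty$, so $S=1/\zeta$ when $\lambda=0$. Norms $\|\cdot\|_p$ of functions refer to Lebesgue measure. Constants $c,C$ may change from line to line, and $c_k,C_k$ depend only on $k$.

## 2 Preliminary

### 2.1 Heterogeneous agent model

A household has state $s=(b,w)$. Its assets $b$ lie in a compact convex set $\mathcal A\subset\mathbb R^m$, and its income $w$ lies in $[0,1]^k$. Under market condition $z\in\mathcal Z$, it chooses savings $a\in\Gamma(s)\subseteq\mathcal A$ and receives utility $r_z(s,a)\in[0,1]$. It then moves to $(a,y)$, where $y\sim P_z(\cdot\mid w)$.

The discount factor is $\gamma\in(0,1)$, and $B:=1/(1-\gamma)$. Write $Pf(a,w):=\int f(a,y)P(dy\mid w)$. The optimal value functions satisfy
$$Q_z(b,w,a)=r_z(b,w,a)+\gamma P_zV_z(a,w),\qquad V_z(s)=\max_{a\in\Gamma(s)}Q_z(s,a).$$

### 2.2 Quantal response mean-field equilibrium

The regularizer $\zeta\int u\log u$ gives the *logit policy*
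$$\pi_z(a\mid s)\propto\exp\big(Q_z(s,a)/\zeta\big),\qquad a\in\Gamma(s).$$
A known map $F(z,\pi)\in\mathcal Z$, called the aggregator, combines aggregation with the firms' response. It is $\Phi\circ\Psi$ in Xu et al. Put $\Lambda(z):=F(z,\pi_z)$. A *quantal response mean-field equilibrium* (QR-MFE) is a pair $(z^\star,\pi_{z^\star})$ with $\Lambda(z^\star)=z^\star$.

## 3 A Reinforcement Learning Algorithm

This section takes $k=1$ and treats the utility as known. We keep the outer loop of Xu et al., but impose the shape constraint on the income kernel.

> **Algorithm 1.** Input: $z^0\in\mathcal Z$, sample size $M\ge20$, number of rounds $T$. For $t=1,\dots,T$:
>
> 1. Draw $M$ income transitions $(w_i,y_i)$ under $z^{t-1}$ and compute the kernel $\widehat P$ described below.
> 2. Let $\widehat\pi$ be the logit policy of the model $(r_{z^{t-1}},\widehat P)$.
> 3. Set $z^t=F(z^{t-1},\widehat\pi)$.
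>
> Return $z^T$.

**Shape constraint.** Let $D$ and $L_W$ be the constants in Assumption 4.4 below. Let $\mathcal K$ be the set of kernels with density at most $D$ such that, for every $t\in[0,1]$, the function $w\mapsto\int(y-t)_+P(dy\mid w)$ is convex and $L_W$-Lipschitz.

**Kernel estimation.** Put $x:=6\log M/M$, and let $j_0$ be the least integer with $2^{-j_0}\le x^{2/5}$. Let $\mathcal H_j$ consist of the symmetric tent functions of height one on the dyadic subintervals of $[0,1]$ of length $2^{-j}$. Add the function $y\mapsto y$ to $\mathcal H_0$. We choose $\widehat P\in\mathcal K$ such that
$$\Big|\frac1M\sum_{i:\,w_i\in U}\big(\phi(y_i)-\widehat P\phi(w_i)\big)\Big|\le2D\sqrt{|U|\,2^{-j}x}+x\tag{3.1}$$
for all $0\le j<j_0$, all $\phi\in\mathcal H_j$, and all dyadic intervals $U\subseteq[0,1]$ with $|U|\ge1/M$.

To make the choice measurable, fix a countable subset of $\mathcal K$ that is dense for uniform convergence of the functions $P\phi$, and take its first feasible element. If there is none, use the uniform kernel. We make no claim about running time.

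## 4 Theoretical Results

**Assumption 4.1.** The correspondence $\Gamma$ is continuous, its graph is compact and convex, and each $\Gamma(s)$ has nonempty interior. Each $r_z$ is continuous and jointly concave. Each $P_z$ is *stochastically concave*: $P_zf$ is jointly concave whenever $f$ is bounded, Borel and jointly concave. For some $L\ge B$, every $V_z(b,\cdot)$ is $L$-Lipschitz in $\ell_\infty$.

**Assumption 4.2.** Each $P_z(\cdot\mid w)$ has a density that is at least $\lambda\ge0$ on $[0,1]^k$.

**Assumption 4.3.** The set $\mathcal Z$ is compact, with diameter $Z$ in a norm $\|\cdot\|$. For some $p\in[1,\infty]$ and some probability measure $\bar\nu$ on states,
$$\|r_z-r_{z'}\|_\infty\le L_r\|z-z'\|,\qquad \sup_w\|P_z(\cdot\mid w)-P_{z'}(\cdot\mid w)\|_p\le L_P\|z-z'\|,$$
$$\|F(z,\pi)-F(z',\pi')\|\le L_F\Big(\|z-z'\|+\int\|\pi(\cdot\mid s)-\pi'(\cdot\mid s)\|_1\,d\bar\nu(s)\Big).$$

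**Assumption 4.4 (for learning only).** We have $k=1$, the utility is known, and $\|P_z(\cdot\mid w)-P_z(\cdot\mid w')\|_1\le L_W|w-w'|$. The laws $P_z(\cdot\mid w)$ and the income marginal of $\bar\nu$ have densities at most $D$. At each chosen $z$ the learner receives fresh i.i.d. transitions, in which current income has a density between $1/D$ and $D$.

Assumptions 4.1 and 4.3 with $p=1$ follow Xu et al., who also work with Lipschitz value functions. The main differences are these.

- The density floor $\lambda$ is new.
- We compare policies in $L^1$, whereas they use the supremum norm of densities. Ours is the stronger requirement on $F$. The aggregators in our examples are Lipschitz in both norms.
- We do not use their Assumption 4.5, which bounds a density ratio over all policies. It cannot hold as written with a continuum of actions, because a policy may concentrate on a set of arbitrarily small measure.

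Throughout, $\alpha$ and $S$ are given by (1.1). The proofs are in Appendix B.

**Theorem 4.5 (Stability and uniqueness).** *Let Assumptions 4.1 and 4.2 hold, and let $p\in[1,\infty]$.*

*(a) Let $\widehat P$ be any kernel with densities, and let $\widehat\pi$ be the logit policy of $(r_z,\widehat P)$. Then*
$$\sup_s\|\widehat\pi(\cdot\mid s)-\pi_z(\cdot\mid s)\|_1\le C_kBL\,S\,\sup_w\|\widehat P(\cdot\mid w)-P_z(\cdot\mid w)\|_p.$$

*(b) If Assumption 4.3 also holds, then $\Lambda$ is Lipschitz with constant*
$$L_F\Big(1+\frac{BL_r}{\zeta}+C_kBL\,L_PS\Big).$$
*If this constant is less than one, there is exactly one QR-MFE.*

The gain is confined to the term containing $L_P$. The next theorem shows that this term cannot be reduced further.

**Theorem 4.6 (Three equilibria).** *Let $k\ge1$, $p\in[1,\infty]$, $\lambda\in[0,1/2]$ and $\zeta,L_F\in(0,1]$. Suppose that $\gamma L_FL_PS\ge C_k$ for a sufficiently large $C_k$. Then some economy satisfying Assumptions 4.1–4.3, with $L=B$ and $L_r=0$, has at least three QR-MFEs. It has one asset, i.i.d. income with density at most $2$, and an aggregator that is affine in mean savings.*

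Consider a market that acts on households only through income, so that $L_r=0$. Let $L_F\le1/2$, $\lambda\le1/2$ and $p=1$, and let the coupling $g:=L_FL_P$ be small. Up to constants depending on $k,\gamma,L$, the two theorems show that the temperature needed to guarantee uniqueness is
$$\min\big\{g,\ g^{1+1/k}\lambda^{-1/k}\big\}.$$
The usual argument requires a temperature of order $g$.

We turn to learning. Since $k=1$, we now have $S=\min\{1/\zeta,\,1/\sqrt{\lambda\zeta}\}$ for every $p$.

**Theorem 4.7 (Convergence).** *Let Assumptions 4.1–4.4 hold, and let $\Lambda$ be $\kappa$-Lipschitz with $\kappa<1$. With probability at least $1-T/M^2$, Algorithm 1 satisfies*
$$\|z^T-z^\star\|\le\frac{C\,L_F\,S}{1-\kappa}\,M^{-2/5}(\log M)^{7/5}+\kappa^TZ,$$
*where $C$ depends only on $\gamma,L,L_W,D$.*

**Theorem 4.8 (Lower bound).** *Let $n\ge1$, $\lambda\in[0,1/2]$ and $\zeta,L_F\in(0,1]$. There is a family of one-asset economies with a common known utility and aggregator, which may depend on these parameters, with the following properties. Each member satisfies Assumptions 4.1–4.4 with $L=2B$, $D=3$, $L_W=1$ and $L_r=L_P=0$, and has a constant map $\Lambda$. For every estimator $\widehat z$ using $n$ transitions in total, some member has*
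$$\Pr\Big(|\widehat z-z^\star|\ge c\,\gamma L_F\min\{1,Sn^{-2/5}\}\Big)\ge\frac14,$$
*where $c>0$ is universal.*

With $n=MT$, fixed $\kappa$ and logarithmic $T$, the two bounds agree up to logarithms, jointly in $n$, $\zeta$ and $\lambda$. For a fixed positive floor and $L_F$ of order one, accuracy $\varepsilon$ therefore costs $\widetilde\Theta(\varepsilon^{-5/2}\zeta^{-5/4})$ transitions. Without a floor it costs $\widetilde\Theta(\varepsilon^{-5/2}\zeta^{-5/2})$.

For one asset and scalar income, Theorem 4.7 of Xu et al. states the rate $M^{-2/5}/\zeta$. Their Theorem 4.8 states $M^{-4/7}/\zeta$, which is not attainable under our coverage condition. Their derivation of these exponents uses a bound on the squared regression error as a bound on the error itself.

## 5 Related Work

Contraction of regularized mean-field games at high temperature is studied by Cui and Koeppl (2021) and Anahtarci et al. (2023). Like Xu et al. (2023), they rely on a Lipschitz bound of order $1/\zeta$ for the regularized best response. So do the recent analyses of Yan et al. (2026) and Akbas et al. (2026). Stochastic concavity comes from the structural theory of dynamic programs (Smith and McCardle, 2002).

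Curvature and margin conditions are known to accelerate policy learning (Duan and Wainwright, 2024; Wang et al., 2026). They are hypotheses in those papers, whereas here the relevant curvature is derived. Park and Hanasusanto (2024) bound the sample complexity of stochastic programs with an unknown Markov kernel, without regularization.

The closest precedent for our analytic lemma is in optimal transport. Delalande and Mérigot (2023) bound the variance of a difference of convex potentials by a convexity gap. The $L^2$ case of Lemma B.2 is a variant of their inequality. The exponent $k/(k+1)$ requires the stronger $L^{2k/(k-1)}$ estimate, which we obtain by Gagliardo's method for the Sobolev inequality.

Our use of the Prékopa–Leindler inequality to control the logit policy follows Maurey (1991). Estimation by multiscale residual constraints goes back to Nemirovski (1985). The random code in Theorem 4.8 is a soft-covering argument in the style of Wyner (1975).

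## 6 Conclusion

Under a density floor and our Lipschitz assumptions, joint concavity lowers the sensitivity of regularized households to the income process from $1/\zeta$ to $\zeta^{-\max\{1/2,\,k/(p(k+1))\}}$, and no further. For scalar income and known utility, the same factor governs the minimax error of learning the equilibrium. We have not optimized the dependence on $\gamma$, and the joint rate in $n$ and $\zeta$ for $k\ge2$ remains open.

## References

- S. R. Aiyagari (1994). Uninsured idiosyncratic risk and aggregate saving. *Quart. J. Econ.*
- G. Akbas, N. Saldi, B. Anahtarci, C. D. Kariksiz (2026). Entropy-regularized mean-field games with average-reward criterion. arXiv:2610.15871.
- B. Anahtarci, C. D. Kariksiz, N. Saldi (2023). Q-learning in regularized mean-field games. *Dyn. Games Appl.*
- K. Cui, H. Koeppl (2021). Approximately solving mean field games via entropy-regularized deep reinforcement learning. *AISTATS.*
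- A. Delalande, Q. Mérigot (2023). Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*
- Y. Duan, M. J. Wainwright (2024). Taming "data-hungry" reinforcement learning? arXiv:2401.05233.
- B. Maurey (1991). Some deviation inequalities. *Geom. Funct. Anal.*
- A. Nemirovski (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.*
- H. Park, G. A. Hanasusanto (2024). Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.
- M. Shaked, J. G. Shanthikumar (2007). *Stochastic Orders.* Springer.
- J. E. Smith, K. F. McCardle (2002). Structural properties of stochastic dynamic programs. *Oper. Res.*
- S. Wang, J. Blanchet, P. Glynn (2026). Fast convergence of policy regret in learning stochastic optimal control. arXiv:2605.26361.
- A. D. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory.*
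- R. Xu, Y. Min, T. Wang, Z. Wang, M. I. Jordan, Z. Yang (2023). Finding regularized competitive equilibria of heterogeneous agent macroeconomic models with reinforcement learning. arXiv:2303.04833.
- J. Yan, U. Aydın, T. Başar (2026). Horizon-independent contraction for continuous-time discounted regularized mean-field games. arXiv:2608.27723.

## A Clarification of Notation

Fix $z$ and omit it. Hats denote the quantities of the model $(r,\widehat P)$, where $\widehat P$ is any Borel kernel. Value iteration shows that $V$ and $\widehat V$ take values in $[0,B]$, are continuous in $b$ and are Borel in $w$. It also shows that $V$ is jointly concave.

Put $e:=\widehat P\widehat V-PV$, so that $(\widehat Q-Q)(b,w,a)=\gamma e(a,w)$. We have $e=(\widehat P-P)V+\widehat P(\widehat V-V)$ and $|\widehat V-V|(b,y)\le\gamma\sup_a|e(a,y)|$. Iterating gives
$$\sup_a|e(a,\cdot)|\le\sum_{t\ge0}\gamma^t\widehat P^{\,t}\Big[\sup_a|(\widehat P-P)V(a,\cdot)|\Big].\tag{A.1}$$

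Write $\bar a=(a+a')/2$, and define
$$u_{a,a'}(y):=V(a',y)-V(a,y),\qquad \mathsf J_{a,a'}(y):=V(\bar a,y)-\tfrac12\big(V(a,y)+V(a',y)\big),\qquad G_{a,a'}:=P\mathsf J_{a,a'}.$$
Thus $G_{a,a'}(w)\ge0$ is the midpoint gap of the concave function $PV(\cdot,w)$.

Continuous functions $(f_0,f_1,f)$ on a box form a *midpoint triple* if $f(\frac{x+y}2)\ge\frac12(f_0(x)+f_1(y))$ for all $x,y$. For such a triple put
$$u:=f_1-f_0,\qquad J:=\int\Big(f-\frac{f_0+f_1}2\Big).$$
The integrand is nonnegative. By joint concavity, $(V(a,\cdot),V(a',\cdot),V(\bar a,\cdot))$ is a midpoint triple. For this triple, Assumption 4.2 gives
$$\lambda J\le G_{a,a'}(w)\quad\text{for all }w.\tag{A.2}$$

## B Proof of Main Results

### B.1 Proof of Theorem 4.5

Let $\Delta$ be the supremum on the right side of (a). By (A.1) and Lemma C.1, the two policies differ by at most $B^2\Delta/\zeta$ at every state.

Now let $\lambda>0$, and let $q$ be conjugate to $p$. Hölder's inequality, Lemma B.2 and (A.2) give
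$$|(\widehat P-P)u_{a,a'}|\le\Delta\,\Big\|u_{a,a'}-\int u_{a,a'}\Big\|_q\le C_kL^{1-\alpha}\lambda^{-\alpha}\Delta\,G_{a,a'}^{\alpha}.$$
By Lemma B.3, the policies differ by at most $C_kBL^{1-\alpha}\lambda^{-\alpha}\zeta^{\alpha-1}\Delta$. Since $L\ge B\ge1$, the smaller of the two bounds gives (a).

For (b), pass from $(r_z,P_z)$ to $(r_z,P_{z'})$ using (a), and then to $(r_{z'},P_{z'})$. The second step moves the Q-function by at most $BL_r\|z-z'\|$, and Lemma C.1 applies. Assumption 4.3 gives the Lipschitz constant, and Banach's fixed-point theorem gives the last claim. ∎

**Lemma B.1.** *Consider a midpoint triple on an interval, with $f_0$ and $f_1$ both $L$-Lipschitz for some $L>0$.*

*(a) $(\max u-\min u)^2\le32LJ$.*

*(b) If $f_0$ and $f_1$ are concave, then $\|u'\|_1\le20\sqrt{LJ}$.*

*Proof.* (a) Take $s<t$ with $u(s)\ne u(t)$. Exchanging $f_0$ and $f_1$ if necessary, assume $d:=u(t)-u(s)>0$. Put $h=d/(8L)$. Since $d\le2L(t-s)$, we have $h\le(t-s)/4$. Apply the midpoint inequality to the pair $(x-h,x+h)$ and integrate over $x\in[s+h,t-h]$:
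$$\begin{aligned}2J&\ge\int_{s+h}^{t-h}\big[f_1(x+h)-f_1(x)+f_0(x-h)-f_0(x)\big]\,dx\\&=\int_{t-h}^{t}f_1-\int_{t-2h}^{t-h}f_0-\int_{s+h}^{s+2h}f_1+\int_s^{s+h}f_0\ \ge\ hd-4Lh^2=\frac{d^2}{16L}.\end{aligned}$$
The last inequality replaces each integrand by its value at $t$ or $s$.

(b) For a partition into intervals $I$, let $d_I$ be the absolute increment of $u$ on $I$, and let $J_I$ be the part of $J$ coming from $I$. We must bound $\sum_Id_I$. After merging intervals, which leaves this sum unchanged, we may assume that the increments are nonzero and alternate in sign. If only one interval remains, use (a).

Otherwise let $\widetilde I$ be the interior of the union of $I$ and its neighbors. The measure $\mu=-(f_0+f_1)''$ has mass at most $4L$, so $\sum_I\mu(\widetilde I)\le12L$. On $\widetilde I$, the slopes of $f_0$ and of $f_1$ lie in two closed intervals of length at most $\mu(\widetilde I)$. These intervals meet, because $u$ is not monotone on $\widetilde I$.

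Subtract from all three functions a linear function whose slope lies in the intersection. This preserves the midpoint inequality, $u$ and $J_I$, and it makes $f_0,f_1$ both $\mu(\widetilde I)$-Lipschitz on $I$. By (a), $d_I^2\le32\mu(\widetilde I)J_I$. Cauchy–Schwarz gives $\sum_Id_I\le\sqrt{384LJ}$. ∎

**Lemma B.2 (A Sobolev inequality for midpoint gaps).** *Consider a midpoint triple on $[0,1]^k$, with $f_0$ and $f_1$ both $L$-Lipschitz in $\ell_\infty$. If $q$ is conjugate to $p$, then*
$$\Big\|u-\int u\Big\|_q\le C_kL^{1-\alpha}J^\alpha.$$

*Proof.* Scale so that $L=1$, and put $v=u-\int u$. For $k=1$ the claim follows from Lemma B.1(a), so let $k\ge2$.

Let $o_i$ be the oscillation of $v$ in the $i$th coordinate, viewed as a function of the other coordinates. Applying Lemma B.1(a) on each coordinate line gives $\int o_i^2\le32J$. The Efron–Stein inequality then gives $\|v\|_2^2\le\frac14\sum_i\int o_i^2\le8kJ$.

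The function $M_i:=\sup_{x_i}v^2$ is at most $2\int v^2dx_i+2o_i^2$. Hence $\int M_i\le C_kJ$. Put $q_0=2k/(k-1)$. By Gagliardo's inequality,
$$\int|v|^{q_0}\le\int\prod_iM_i^{1/(k-1)}\le C_kJ^{q_0/2}.\tag{B.1}$$
This proves the claim for $q\le q_0$, which is exactly the range where $\alpha=1/2$.

The function $v$ is $2$-Lipschitz and $\|v\|_\infty\le2$. So $|v|\ge\|v\|_\infty/2$ on a set of volume at least $(\|v\|_\infty/4)^k$. Since $q_0+k=(k+1)q_0/2$, inequality (B.1) gives $\|v\|_\infty\le C_kJ^{1/(k+1)}$. This is the case $p=1$. For $q_0<q<\infty$,
$$\int|v|^q\le\|v\|_\infty^{q-q_0}\int|v|^{q_0}\le C_k^{\,q}J^{(q+k)/(k+1)},$$
and $(q+k)/(q(k+1))=\alpha$. ∎

**Lemma B.3.** *Let Assumption 4.1 hold, let $\alpha\in(0,1/2]$, and put $\beta=1/(1-\alpha)$. Suppose that a Borel function $\eta\ge0$ satisfies*
$$|(\widehat P-P)u_{a,a'}(w)|\le\eta(w)\,G_{a,a'}(w)^\alpha\qquad\text{for all }a,a',w.$$
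*Define $\bar\eta^{\,\beta}:=(1-\sqrt\gamma)\sum_{t\ge0}\gamma^{t/2}\widehat P^{\,t}(\eta^\beta)$. Then at every state $s=(b,w)$,*
$$\|\widehat\pi(\cdot\mid s)-\pi(\cdot\mid s)\|_1\le36B\,\bar\eta(w)\,\zeta^{\alpha-1}.$$

*Proof.* For $\tau\in(0,1]$ define
$$c_\tau(w):=\sup_{a,a'}\big\{e(a',w)-e(a,w)-\tau G_{a,a'}(w)\big\}\in[0,2B].$$

*Step 1: maximization.* Put $R=\widehat V-V$, and fix $b,b',y$. Let $a$ maximize $Q(b,y,\cdot)$, and let $a'$ maximize $\widehat Q(b',y,\cdot)$. Put $A=V(b',y)-Q(b',y,a')\ge0$. Then
$$R(b',y)=\gamma e(a',y)-A,\qquad R(b,y)\ge\gamma e(a,y).$$
The action $\bar a$ is feasible at $(\bar b,y)$, and $r$ is concave. Hence
$$V(\bar b,y)\ge Q(\bar b,y,\bar a)\ge\tfrac12Q(b,y,a)+\tfrac12Q(b',y,a')+\gamma G_{a,a'}(y).$$
This says that $\gamma G_{a,a'}(y)\le\mathsf J_{b,b'}(y)+A/2$. Therefore
$$R(b',y)-R(b,y)\le\tau\gamma G_{a,a'}(y)+\gamma c_\tau(y)-A\le\tau\mathsf J_{b,b'}(y)+\gamma c_\tau(y).\tag{B.2}$$

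*Step 2: expectation.* A concave function $\varphi$ with $\varphi(0)=\varphi(1)=0$ satisfies $\varphi(\frac14)\le\frac32\varphi(\frac12)$. So the midpoint gap on either half of a segment is at most the gap on the whole segment. Since $\mathsf J_{b,b'}=\frac12(u_{b,\bar b}+u_{b',\bar b})$, the hypothesis gives $\widehat P\mathsf J_{b,b'}\le G+\eta G^\alpha$, where $G=G_{b,b'}$. Integrating (B.2) against $\widehat P$, we obtain
$$e(b',\cdot)-e(b,\cdot)=(\widehat P-P)u_{b,b'}+\widehat P\big[R(b',\cdot)-R(b,\cdot)\big]\le\tau G+2\eta G^\alpha+\gamma\widehat Pc_\tau.$$
For $\delta>0$ we have $2\eta G^\alpha\le\delta G+(2\eta)^\beta\delta^{1-\beta}$. Thus, whenever $\tau+\delta\le1$,
$$c_{\tau+\delta}\le(2\eta)^\beta\delta^{1-\beta}+\gamma\widehat Pc_\tau.$$
Iterate along $\tau_t=\tau\gamma^{t/2}$ with $\delta_t=\tau_t-\tau_{t+1}$. The remainder vanishes because $c_{\tau_t}\le2B$. Using $\beta\le2$ and $1/(1-\sqrt\gamma)\le2B$, we get
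$$c_\tau\le2^\beta\sum_{t\ge0}\gamma^t\delta_t^{1-\beta}\widehat P^{\,t}(\eta^\beta)\le\tau^{1-\beta}(4B\bar\eta)^\beta.\tag{B.3}$$

*Step 3: the logit policy.* Fix $s=(b,w)$ and write $Q(a)=Q(s,a)$. If $\bar\eta(w)=0$, letting $\tau\to0$ in (B.3) shows that $e(\cdot,w)$ is constant, so the policies agree. Otherwise take $\tau=4B\bar\eta(w)\zeta^{\alpha-1}$. We may assume $\tau\le1$, since the claim is trivial otherwise. Then (B.3) reads $c_\tau(w)\le\tau\zeta$.

Let $X$ be the function $\gamma e(\cdot,w)/(\tau\zeta)$, centered under $\pi(\cdot\mid s)$. By concavity of $r$, for $a,a'\in\Gamma(s)$,
$$X(a')-X(a)\le\frac1\zeta\Big(Q(\bar a)-\frac{Q(a)+Q(a')}2\Big)+1.$$
The bracket is nonnegative. Hence the geometric mean of $e^{Q(a')/\zeta+X(a')}$ and $e^{Q(a)/\zeta-X(a)}$ is at most $e^{Q(\bar a)/\zeta+1/2}$. The Prékopa–Leindler inequality on $\Gamma(s)$ gives
$$\mathbb E_\pi e^{X}\cdot\mathbb E_\pi e^{-X}\le\exp(1).$$
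Both factors are at least one by Jensen's inequality, so $\mathbb E_\pi e^{|X|}\le2\exp(1)$.

Finally, $\widehat\pi=\pi e^{\tau X}/\mathbb E_\pi e^{\tau X}$, and the denominator is at least one. Since $|e^{\tau X}-1|\le\tau(e^{|X|}-1)$, we conclude that
$$\|\widehat\pi-\pi\|_1\le2\,\mathbb E_\pi|e^{\tau X}-1|\le9\tau.\qquad∎$$

### B.2 Proof of Theorem 4.6

Put
$$\epsilon=\min\{1,\zeta/\lambda\},\qquad\lambda_0=\tfrac32\max\{\lambda,\zeta/2\}.$$
Then $\lambda<\lambda_0\le3/4$, $\lambda_0\epsilon\le3\zeta/2$ and $\epsilon^\alpha=\zeta S$. Let $\rho_0$ be the density on $[0,1]^k$ that equals $\lambda_0$ on the band $\{1/4<y_1<3/4\}$ and $2-\lambda_0$ elsewhere.

Take $\Gamma\equiv\mathcal A=[0,1]$ and $r(b,w,a)=f(b,w)$. We choose $f$, together with a perturbation $\psi$ satisfying $\int\psi=0$ and $\|\psi\|_p\le1$, in one of two ways.

*Case $\alpha=1/2$.* Let $\sigma=\sqrt\epsilon/8$, and set
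$$f(a,y)=1-|y_1-\tfrac12-\sigma a|,\qquad\psi=\mathbf 1_{\{y_1\ge3/4\}}-\mathbf 1_{\{y_1\le1/4\}}.\tag{B.4}$$
Up to additive constants, $\int f(a,\cdot)\rho_0=-\lambda_0\sigma^2a^2$ and $\int f(a,\cdot)\psi=\sigma a/2$.

*Case $\alpha<1/2$.* Let $\ell=\epsilon^{1/(k+1)}/8$. Let $E$ be the cube of side $2\ell$ centered at $y^0=(\frac12,\dots,\frac12)$, and let $E'$ be its translate by $2\ell$ in the first coordinate. Set
$$f(a,y)=1-\max\{\|y-y^0\|_\infty,\ \ell a\},\qquad\psi=\tfrac12(2\ell)^{-k/p}(\mathbf 1_{E'}-\mathbf 1_E).$$
The function $f(0,\cdot)-f(a,\cdot)$ is supported in $E$, and its integral is $I(a)=2^k(\ell a)^{k+1}/(k+1)$. Up to additive constants, $\int f(a,\cdot)\rho_0=-\lambda_0I(a)$ and $\int f(a,\cdot)\psi=\frac12(2\ell)^{-k/p}I(a)$.

In both cases $f$ is jointly concave, takes values in $[0,1]$, and is $1$-Lipschitz in $y$. Moreover:

1. The function $a\mapsto\int f(a,\cdot)\rho_0$ has oscillation at most $3\zeta/2$.
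2. Up to a constant, $\int f(a,\cdot)\psi=Ha^j$, with $j\in\{1,k+1\}$ and $H\ge c_k\epsilon^\alpha$.

Let $\mathcal Z=[-1,1]$ and $P_z(\cdot\mid w)=\rho_0+t(z)\psi$. Here $t(z)$ is $L_Pz$ truncated at $\pm(\lambda_0-\lambda)/\|\psi\|_\infty$. These densities lie in $[\lambda,2]$ and are $L_P$-Lipschitz in $z$ for the $L^p$ norm. They do not depend on $w$, so the kernels are stochastically concave.

The value function equals $f$ plus a constant. Thus, at every state,
$$\pi_z(a)\propto\exp\Big(\frac\gamma\zeta\int f(a,y)\big(\rho_0(y)+t(z)\psi(y)\big)\,dy\Big).$$
For any $\bar\nu$, let $\Xi(\pi)=\iint a\,\pi(da\mid s)\,d\bar\nu(s)$ be mean savings. Put $F(z,\pi)=L_F(\Xi(\pi)-\Xi(\pi_0))$. Assumptions 4.1–4.3 hold, and $\Lambda(0)=0$.

By property 1, $\pi_0\ge e^{-3/2}$ on $[0,1]$. By property 2,
$$\Lambda'(0)=\frac{\gamma L_FL_PH}{\zeta}\cdot\frac12\iint(a-a')(a^j-a'^j)\,\pi_0(a)\pi_0(a')\,da\,da'\ge c_k\gamma L_FL_PS>1.$$
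The map $\Lambda$ is continuous from $[-1,1]$ to itself. It therefore has further fixed points in $[-1,0)$ and in $(0,1]$. ∎

*Remark.* Concavity in each variable separately would not suffice for Theorem 4.5. Take $f(a,y)=\frac12+a(y_1-\frac12)$ and $\psi$ from (B.4). Properties 1 and 2 then hold with $j=1$ and $H=3/16$. Three equilibria appear once $\gamma L_FL_P\ge C\zeta$, for every floor $\lambda\le1/2$.

### B.3 Proof of Theorem 4.7

Condition on the past and fix a round. Put
$$\Delta_w(t)=(\widehat P-P)([0,t]\mid w),\qquad d(w)=\sup_t|\Delta_w(t)|.$$
Integration by parts gives $|(\widehat P-P)u(w)|\le d(w)\|u'\|_1$ for every Lipschitz $u$. Let $\nu$ be the income marginal of $\bar\nu$. Each measure $\nu\widehat P^{\,t}$, $t\ge0$, has density at most $D$. Write
$$\mathrm{err}=\int\|\widehat\pi(\cdot\mid s)-\pi(\cdot\mid s)\|_1\,d\bar\nu(s).$$

Since $|(\widehat P-P)V(a,w)|\le Ld(w)$, inequality (A.1) and Lemma C.1 give $\mathrm{err}\le BLD\|d\|_1/\zeta$.

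If $\lambda>0$, then Lemma B.1(b) and (A.2) verify the hypothesis of Lemma B.3 with $\alpha=1/2$ and $\eta=20\sqrt{L/\lambda}\,d$. Since $\int\bar\eta^{\,2}d\nu\le D\|\eta\|_2^2$, we obtain $\mathrm{err}\le C\|d\|_2/\sqrt{\lambda\zeta}$.

Together these bounds give $\mathrm{err}\le CS\|d\|_2$. By Assumption 4.3,
$$\|z^t-z^\star\|\le\kappa\|z^{t-1}-z^\star\|+L_F\,\mathrm{err}.$$
The theorem follows from the next lemma and a union bound over the rounds. ∎

**Lemma B.4.** *Under Assumptions 4.1 and 4.4, with probability at least $1-M^{-2}$,*
$$\|d\|_2\le CM^{-2/5}(\log M)^{7/5},$$
*where $C$ depends only on $D$ and $L_W$.*

*Proof.* *Step 1: a good event.* The true kernel lies in $\mathcal K$, by Assumption 4.4 and stochastic concavity applied to $-(y-t)_+$.

For $\phi\in\mathcal H_j$, the variables $\mathbf 1_U(w_i)(\phi(y_i)-P\phi(w_i))$ are centered, are bounded by one, and have variance at most $D^2|U|2^{-j}$. By Bernstein's inequality, $P$ satisfies a given constraint (3.1) strictly, except with probability $2M^{-6}$. There are at most $4M^2$ constraints.

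By Chernoff's bound, a dyadic $U$ with $|U|\ge8Dx$ contains at least $M|U|/(2D)$ of the $w_i$, except with probability $M^{-6}$. There are at most $2M$ such intervals. All these events hold together with probability at least $1-M^{-2}$, and then $\widehat P$ also satisfies (3.1).

*Step 2: one scale of next income.* Fix $j<j_0$ and put $\ell=2^{-j}$, so that $\ell>x^{2/5}$. For $\phi\in\mathcal H_j$, let $g_\phi=(\widehat P-P)\phi$. A tent function has the form
$$\frac2\ell\big[(y-t_0)_+-2(y-t_1)_++(y-t_2)_+\big].$$
Since $P,\widehat P\in\mathcal K$, the second derivative $g_\phi''$ is a signed measure on $(0,1)$ of total variation at most $C/\ell$. The same holds for $\phi(y)=y$. Hence $\mu:=\sum_{\phi\in\mathcal H_j}|g_\phi''|$ has mass at most $C/\ell^2$.

Let $H$ be a half-open dyadic interval of length $h$. We claim that, for $w\in H$,
$$|g_\phi(w)|\le C\Big(\sqrt{\ell x/h}+x/h\Big)+h\,\mu(H).\tag{B.5}$$
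If $h<32Dx$, this follows from $|g_\phi|\le1$. Otherwise let $U$ be the first or the last quarter of $H$. Subtracting the constraints (3.1) for $P$ and $\widehat P$ shows that the average of $g_\phi(w_i)$ over $w_i\in U$ is at most $C(\sqrt{\ell x/h}+x/h)$ in absolute value. By continuity, $g_\phi$ attains this average at a point of $U$.

The two points so obtained are at least $h/2$ apart. The line through the two values therefore obeys the same bound on $H$, with a larger constant. Its slope differs from $g_\phi'$ by at most $\mu(H)$ almost everywhere on $H$. This proves (B.5).

Define $K(w)=1+\ell^2\sup_{H\ni w}\mu(H)/|H|$, with the supremum over dyadic $H$. The dyadic maximal inequality gives $|\{K>t\}|\le C/t$, and hence $\int K^{4/5}\le C$. In (B.5), choose $h$ within a factor two of $\ell\,(x/K(w)^2)^{1/5}$. Then
$$\max_{\phi\in\mathcal H_j}|g_\phi|\le C\big(x^{2/5}K^{1/5}+x^{4/5}K^{2/5}/\ell\big)\le Cx^{2/5}K^{2/5}.$$
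The left side therefore has $L^2$ norm at most $Cx^{2/5}$.

*Step 3: summing the scales.* For $\phi(y)=y$ we have $g_\phi(w)=-\int\Delta_w$. For the tent function on $I$, $g_\phi(w)$ is the average of $\Delta_w$ on the right half of $I$ minus its average on the left half. The function $\Delta_w$ is $D$-Lipschitz. Telescoping its averages along nested dyadic intervals gives
$$d(w)\le D2^{-j_0}+2\sum_{j<j_0}\max_{\phi\in\mathcal H_j}|g_\phi(w)|.$$
Thus $\|d\|_2\le Cj_0x^{2/5}$, and $j_0\le C\log M$. ∎

### B.4 Proof of Theorem 4.8

Use $\Gamma$, $\rho_0$, $\lambda_0$ and the utility (B.4) from Section B.2, with $k=1$. Note that $\sigma=\zeta S/8$.

Let the sampled triples $(b,w,a)$ and the measure $\bar\nu$ be uniform. The kernels will not depend on $z$, so the learner's choice of market conditions is irrelevant. Only the pairs $(w_i,y_i)$ carry information.

*The kernels.* Put $N=\lceil48\max\{n^{1/5},\sqrt S\}\rceil$ and $h=1/N$. Then
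$$h^2\le1/S\le\max\{\lambda,\zeta\}\le\tfrac43\lambda_0.$$
Fix a nonzero smooth $\varphi$ supported in $(0,1)$, with $|\varphi|,|\varphi'|,|\varphi''|\le1$. Fix a smooth $\xi$ with values in $[0,1]$, supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Let $c_0>0$ be a small universal constant. For $\omega\in\{-1,1\}^N$, define
$$\theta_\omega(w)=c_0h^2\sum_{i=1}^N\omega_i\,\varphi(Nw-i+1),$$
$$\mathsf C(t,w)=\int(y-t)_+\rho_0(y)\,dy+\xi(t)^2\big[c_0w^2-\theta_\omega(w)(t-\tfrac12)\big].$$
Let $P_\omega(\cdot\mid w)$ have density $\mathsf C_{tt}(\cdot,w)$.

For small $c_0$, this density equals $\lambda_0$ on the band, lies in $[1,3]$ off the band, and is $1$-Lipschitz in $w$. The second term of $\mathsf C$ is compactly supported in $t$. So the density has mass one and mean $1/2$, and $\int(y-t)_+P_\omega(dy\mid w)=\mathsf C(t,w)$.

We check that $\mathsf C$ is jointly convex. It is $C^{1,1}$, and $\mathsf C_{ww}\ge c_0\xi^2$.

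- On the band, $\mathsf C_{tt}=\lambda_0$ and $\mathsf C_{tw}^2=(\theta_\omega')^2\le c_0^2h^2\le c_0\lambda_0$.
- Off the band, $\mathsf C_{tt}\ge1$ and $|\mathsf C_{tw}|\le c_0(6\|\xi'\|_\infty+1)\xi$.

For small $c_0$, the Hessian is therefore positive semidefinite almost everywhere. By Lemma C.3, $P_\omega$ is stochastically concave.

*The policies.* The value function is $f(b,w)$ plus a function of $w$, and it is $(1+B)$-Lipschitz in $w$. We have $\mathbb E[\,|y-t|\mid w]=2\mathsf C(t,w)+t-\frac12$, and $t=\frac12+\sigma a$ lies in the band. Hence
$$\pi_\omega(a\mid b,w)\propto\exp\Big(\frac\gamma\zeta\big(2\sigma\theta_\omega(w)a-\lambda_0\sigma^2a^2\big)\Big).$$
Let $\mathsf m(\theta)$ be the mean of this law when $\theta_\omega(w)=\theta$. For $|\theta|\le1/S$, the exponent has oscillation at most $2$ in $a$. In that range,
$$\mathsf m'(\theta)=\frac{2\gamma\sigma}{\zeta}\operatorname{Var}(a)\ge c\gamma S.$$
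So if $\omega$ and $\omega'$ differ in at least $N/4$ coordinates, then
$$\|\mathsf m\circ\theta_\omega-\mathsf m\circ\theta_{\omega'}\|_1\ge c\gamma Sh^2=:2\delta.\tag{B.6}$$
By the choice of $N$, $\delta\ge c\gamma\min\{1,Sn^{-2/5}\}$.

*The aggregator.* Let $\mathbb P_\omega$ be the law of the data, and let $\overline{\mathbb P}$ be its average over all $\omega$. Let $\mathbb P_0$ be the law obtained with $\theta\equiv0$. The densities of one observation under $\mathbb P_\omega$ and $\mathbb P_0$ agree on the band. Off the band they are at least one and, for small $c_0$, differ by at most $h^2$. Therefore
$$\int\Big(\frac{d\mathbb P_\omega}{d\mathbb P_0}\Big)^2d\mathbb P_0\le(1+h^4)^n\le e^{N/16}.$$

Draw a list $\mathcal C$ of $\lceil4e^{N/16}\rceil$ independent uniform sign vectors. Let $\mathbb P_{\mathcal C}$ be the average of $\mathbb P_\omega$ over the list. Cauchy–Schwarz and independence give
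$$\mathbb E\|\mathbb P_{\mathcal C}-\overline{\mathbb P}\|_1\le\big(e^{N/16}/|\mathcal C|\big)^{1/2}\le\tfrac12.$$
Fix a list for which these two laws differ by at most $1/4$ on every event. With $\mathcal Z=[0,1]$, set
$$F(z,\pi)=L_F\min_{\omega'\in\mathcal C}\int\Big|\int a\,\pi(da\mid s)-\mathsf m(\theta_{\omega'}(w))\Big|\,d\bar\nu(s).$$
This aggregator satisfies Assumption 4.3, and $\Lambda$ is constant.

*Testing.* If $\omega\in\mathcal C$, then $z^\star=0$. By Hoeffding's inequality, a uniform $\omega$ is within Hamming distance $N/4$ of $\mathcal C$ with probability at most
$$|\mathcal C|e^{-N/8}\le5e^{-N/16}\le\tfrac14.$$
For every other $\omega$, inequality (B.6) gives $z^\star\ge2L_F\delta$.

Suppose that some estimator had $\mathbb P_\omega(|\widehat z-z^\star|\ge L_F\delta)<1/4$ for all $\omega$. The event $\{\widehat z\ge L_F\delta\}$ would then have probability less than $1/4$ under $\mathbb P_{\mathcal C}$, and at least $9/16$ under $\overline{\mathbb P}$. This contradicts the choice of $\mathcal C$. ∎

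## C Supporting Lemmata

**Lemma C.1.** *The logit densities of bounded functions $Q$ and $Q'$ on the same set differ by at most $\|Q-Q'\|_\infty/\zeta$ in $L^1$.*

*Proof.* Let $X=(Q'-Q)/\zeta$, and let $\pi_t$ be the logit density of $Q+t(Q'-Q)$. Then $\|\partial_t\pi_t\|_1=\mathbb E_{\pi_t}|X-\mathbb E_{\pi_t}X|\le\|X\|_\infty$. Integrate over $t\in[0,1]$. ∎

**Lemma C.2 (Classical inequalities).**

- *(Prékopa–Leindler.) If nonnegative measurable functions on $\mathbb R^m$ satisfy $g(\frac{x+y}2)\ge\sqrt{g_0(x)g_1(y)}$ for all $x,y$, then $(\int g)^2\ge\int g_0\int g_1$.*
- *(Efron–Stein.) Under a product measure, $\operatorname{Var}(v)\le\sum_i\mathbb E\operatorname{Var}_i(v)$, where $\operatorname{Var}_i$ is the variance in the $i$th coordinate.*
- *(Gagliardo, Loomis–Whitney.) If $k\ge2$ and each $M_i\ge0$ on $[0,1]^k$ does not depend on $x_i$, then $\int\prod_iM_i^{1/(k-1)}\le\prod_i(\int M_i)^{1/(k-1)}$.*

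**Lemma C.3.** *Let $P$ be a kernel on $[0,1]$ with constant conditional mean. If $\mathsf C(t,w)=\int(y-t)_+P(dy\mid w)$ is jointly convex on $[0,1]^2$, then $P$ is stochastically concave.*

*Proof.* Let $q_w$ be the quantile function of $P(\cdot\mid w)$. Put $Y_w=q_w(U)$, using one uniform variable $U$ for all $w$. For each $v\in[0,1]$,
$$\int_v^1q_w=\min_{t\in[0,1]}\big\{(1-v)t+\mathsf C(t,w)\big\},$$
so the left side is convex in $w$.

Let $(a,w)=(1-s)(a_0,w_0)+s(a_1,w_1)$ with $s\in[0,1]$, and put $Y=(1-s)Y_{w_0}+sY_{w_1}$. The quantile function of $Y$ is $(1-s)q_{w_0}+sq_{w_1}$. Thus $Y$ and $Y_w$ have the same mean, and every upper quantile integral of $Y$ is at least that of $Y_w$. This is equivalent to $\mathbb Eg(Y_w)\ge\mathbb Eg(Y)$ for all concave $g$ (Shaked and Shanthikumar, 2007, Section 3.A). For jointly concave $f$, we conclude that
$$\mathbb Ef(a,Y_w)\ge\mathbb Ef(a,Y)\ge(1-s)\,\mathbb Ef(a_0,Y_{w_0})+s\,\mathbb Ef(a_1,Y_{w_1}).\qquad∎$$
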